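# BEYOND GAIN ONE: TWO ACTIONS FORCE NEARLY THE JOHNSON–LINDENSTRAUSS DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a predictor may expand distances by a factor $1+\varepsilon$, does a small action set allow a much smaller latent space? In the worst case it does not. Every deterministic $n$-state system can be realized at this gain in $O(\min\{n,\varepsilon^{-2}\log n\})$ dimensions. We prove that a single two-action system needs this many for all small $\varepsilon$, up to a factor $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ that is independent of $n$. With $\log(1/\varepsilon)$ actions, our bound has the order of the best one known for unrestricted action sets. When $\varepsilon$ is polynomially small in $n$, the worst-case dimension is $\Theta(\min\{n,\varepsilon^{-2}\})$ for any number $k\ge2$ of actions.

## 1 INTRODUCTION

Lipschitz bounds on a latent predictor control the growth of its errors (Asadi et al., 2018). Anonymous (2026) showed that such bounds also cost dimensions. That paper defines the *predictive realization dimension* $d_{\rm PR}(T;L)$, the least Euclidean dimension in which the states of a system $T$ can be placed injectively so that all actions are $L$-Lipschitz. It exhibits two-action systems of dimensions $1$ and $n-1$ at $L=1$, and gives a certificate for $L>1$. Its worst-case bounds for $L>1$ use all $n!$ permutations as actions, and it leaves fixed action budgets open.

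That certificate cannot settle the question. From $j$ states whose pairs reach one another within $h$ steps, it gives
$$d_{\rm PR}(T;L)\ge\frac{j-1}{1+j\sinh^2(h\log L)}.$$
Two actions force $2^{h+1}>\binom j2$. Treating $j\le1/\varepsilon$ and $j>1/\varepsilon$ separately shows that at $L=1+\varepsilon$ the bound is $O(\varepsilon^{-2}/\log^2(1/\varepsilon))$, however large the system is. Is the true dimension closer to this value or to the Johnson–Lindenstrauss bound $\varepsilon^{-2}\log n$?

We show that it is close to the latter. For all $n\ge3$ and $k\ge2$, there is an $n$-state, $k$-action system such that, for every $0<\varepsilon\le\varepsilon_0$,
$$d_{\rm PR}(T;1+\varepsilon)\ \ge\ c\min\left\{n,\ \frac1{\varepsilon^2}\left(1+\frac{\log n}{r^2\log(1/\varepsilon)}\right)\right\},\qquad r:=1+\frac{\log\log(1/\varepsilon)}{\log k}.\tag{1}$$
Here $c,\varepsilon_0>0$ are absolute constants.

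The proof avoids comparing all pairwise distances. From a low-dimensional realization we build short tensor fingerprints of the states. Every near-isometry $f$ then has a quadratic test that recognizes the pairs $(x,f(x))$ from their fingerprints. A random permutation carries too much information for this to be possible. The tests involve action sequences of length only $O(r)$.

Our contributions are:

- We prove (1), and show that it holds with high probability for three or more random permutations together with their inverses (Theorems 9 and 10).
- We give a certificate based on expansion of the pair graph, with no loss from path lengths (Proposition 6).
- We find the order of the worst-case dimension for polynomially small $\varepsilon$. We also show that the full separation between $1$ and $n-1$ survives up to $\varepsilon=\Theta(1/n)$ and no further (Corollary 11).

## 2 RELATED WORK

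**Gain-bounded realization.** The closest work is Anonymous (2026). We use its definition and its inequality between distance variance and dimension. It also shows that the worst case over unrestricted action sets is the problem of placing $n$ points at nearly equal distances.

**Dimension reduction and rank.** For nearly equidistant points, Alon (2003; 2009) proves the lower bound $\Omega(\min\{n,\varepsilon^{-2}\log n/\log(1/\varepsilon)\})$. Like Welch (1974), he counts the dimension of symmetric tensors, and so do we. To our knowledge, the factor $\log(1/\varepsilon)$ between this bound and that of Johnson & Lindenstrauss (1984) remains open. For worst-case *prescribed* distances, the encoding arguments of Larsen & Nelson (2017) and Alon & Klartag (2017) match the upper bound of Jain (2026). These lower bounds do not apply directly here, since a realization chooses its own distances and need not make them nearly equal.

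**Fingerprints and quantum arguments.** Our tests are modeled on quantum fingerprinting (Buhrman et al., 2001). Combining many tests by thresholding an averaged operator is the idea behind the quantum OR bound (Harrow et al., 2017). Lemma 7 is a variant of the random access code bound of Nayak (1999), proved by the matrix martingale method of Tropp (2011). Quantum arguments for classical coding bounds appear in Kerenidis & de Wolf (2004) and Alrabiah & Guruswami (2026). Our proofs use only real linear algebra and probability.

**Expansion of pair dynamics.** Random permutations expand tuples of states (Friedman et al., 1998; Bordenave & Collins, 2019). Concentration of Lipschitz functions on expanders is classical (Alon & Milman, 1985). We apply it to logarithms of distances.

## 3 REALIZATION NEAR GAIN ONE

### 3.1 Setup and geometric benchmarks

A system $T$ consists of states $\mathcal X=\{1,\dots,n\}$ and maps $T_a:\mathcal X\to\mathcal X$ indexed by actions. For an injective $\phi:\mathcal X\to\mathbb R^m$, write $d(x,y)=\|\phi(x)-\phi(y)\|_2$. The representation has *gain at most $L$* if $d(T_ax,T_ay)\le L\,d(x,y)$ for all $a,x,y$. Logarithms are natural, and unspecified constants are absolute.

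**Definition 1 (Dimension under an action budget).** *Following Anonymous (2026), $d_{\rm PR}(T;L)$ is the least $m\ge1$ admitting a representation of gain at most $L$. Let $D^{(k)}_L(n)$ be its maximum over systems with $n$ states and $k$ actions.*

A configuration whose largest and smallest distances have ratio at most $L$ realizes every system. Known configurations therefore give the upper bounds against which we measure (1). Appendix A supplies the details.

**Proposition 2 (Benchmarks).** *Let $T$ have $n\ge3$ states, let $0<\varepsilon<1/2$, and put $t=\lceil\log n/\log(1/\varepsilon)\rceil$. Then*
$$d_{\rm PR}(T;1+\varepsilon)\le C\min\{n,\ \varepsilon^{-2}\log(2+\varepsilon^2n),\ \varepsilon^{-2}t^2\}.$$
*Moreover, $d_{\rm PR}(T;1)\le n-1$ and $d_{\rm PR}(T;1+C/n)\le n-2$.*

### 3.2 Low dimension makes near-isometries testable

Given many copies of a unit vector, one can test whether it correlates with a fixed direction. We need a single test for a whole family of directions. Its cost must depend on the dimension of their span and not on their number.

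**Lemma 3 (One test for many directions).** *Let $\mathcal V$ be a finite set of unit vectors in a Euclidean space $E$, spanning at most $b$ dimensions. Let $0<\alpha\le1$, and let $s\ge1$ and $q\ge4s/\alpha^2$ be integers. There is an orthogonal projection $\Pi$ on $E^{\otimes q}$ such that, for every unit $w\in E$:*

*(a) if $|\langle v,w\rangle|\le\eta$ for all $v\in\mathcal V$, then $1-\|\Pi w^{\otimes q}\|^2\le e^s\binom{b+s-1}{s}\binom qs\eta^{2s}$;*

*(b) if $|\langle v,w\rangle|\ge\alpha$ for some $v\in\mathcal V$, then $\|\Pi w^{\otimes q}\|^2\le4e^{-s}$.*

Call a permutation $f$ of $\mathcal X$ a *$\delta$-isometry* if $e^{-\delta}d(x,y)\le d(fx,fy)\le e^\delta d(x,y)$ for all $x,y$. A *test* on $\mathbb R^N$ is a symmetric operator $0\preceq P\preceq I$ on $\mathbb R^N\otimes\mathbb R^N$. For unit vectors, write $P[\psi,\psi']=\langle\psi\otimes\psi',P(\psi\otimes\psi')\rangle$.

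Differences of squared distances are affine functions. Locally, the graph of a near-isometry therefore lies close to many hyperplanes in $\mathbb R^{2m}$. A pair $(x,z)$ with $z$ far from $fx$ lies far from one of them. Applying Lemma 3 to their normals gives our main geometric statement, proved in Appendix B.

**Proposition 4 (Fingerprints for near-isometries).** *There are constants $0<c_1\le1/10$ and $C_1\ge1$ with the following property. Let $\phi:\mathcal X\to\mathbb R^m$ be injective, let $s\ge1$ be an integer, and suppose*
$$0<\delta\le c_1,\qquad m\le c_1s/\delta^2.$$
*Let $\mathcal X_0$ be a set of states, each having at least $ne^{-s}$ states within distance $2$. For every integer $N\ge\delta^{-C_1s}$, there are unit vectors $(\psi_x)_{x\in\mathcal X}$ in $\mathbb R^N$ such that each $\delta$-isometry $f$ has a test $P_f$ satisfying:*

*(i) $P_f[\psi_x,\psi_{fx}]\ge1/2$ if $x,fx\in\mathcal X_0$;*

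*(ii) $P_f[\psi_x,\psi_z]\le4e^{-s}$ if $d(fx,z)\ge1/4$;*

*(iii) $P_f[\psi_x,\psi_z]=0$ if $x\notin\mathcal X_0$ or $z\notin\mathcal X_0$.*

The same fingerprints serve every $f$. No bound on the diameter or minimum separation of the representation is assumed.

## 4 TRANSITION-INDUCED DIMENSION BOUNDS

We first obtain the factor $\varepsilon^{-2}$ from expansion, and then obtain the dependence on $\log n$ from fingerprints.

### 4.1 From pair expansion to a dimension certificate

Let $0<\kappa\le1$. A family of permutations of a finite set $\Omega$ is *$\kappa$-expanding* if every $A\subseteq\Omega$ with $|A|\le|\Omega|/2$ satisfies $|\sigma A\setminus A|\ge\kappa|A|$ for some member $\sigma$. Under this condition, a one-sided bound on increments controls both tails.

**Lemma 5 (Concentration).** *Suppose $F:\Omega\to\mathbb R$ satisfies $F(\sigma\omega)\le F(\omega)+b$ for all $\omega$ and all $\sigma$ in a $\kappa$-expanding family, where $b>0$. Let $F_0$ be a median of $F$. For every integer $j\ge0$, the fraction of points with $|F-F_0|>jb$ is at most $(1+\kappa)^{-j}$.*

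Applied to logarithms of distances, the lemma bounds their relative variance. The distance–rank inequality of Anonymous (2026) converts this into a certificate; see Appendix C.

**Proposition 6 (Expansion certificate).** *If the actions of $T$ include permutations that are $\kappa$-expanding on unordered pairs of distinct states, then for every $\varepsilon\ge0$,*
$$d_{\rm PR}(T;1+\varepsilon)\ge\frac{n-1}{1+n(32\varepsilon/\kappa)^2}.\tag{2}$$

One eigenvalue suffices to certify the hypothesis. For permutations $\sigma_1,\sigma_2$, let $\lambda_2$ be the largest eigenvalue of $\frac14\sum_i(\sigma_i+\sigma_i^{-1})$ on mean-zero functions of ordered pairs of distinct states. A set $A$ of at most half of these pairs satisfies
$$\tfrac12\textstyle\sum_i|\sigma_iA\cap A|\le\tfrac12(1+\lambda_2)|A|,$$
so we may take $\kappa=(1-\lambda_2)/2$. Taking preimages gives the same expansion on states and on unordered pairs.

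For two independent uniform permutations, Bordenave & Collins (2019, Theorem 4) show that $\lambda_2\le\sqrt3/2+o(1)$ with probability tending to one. Consequently,
$$\Pr\big[\sigma_1,\sigma_2\text{ are }\tfrac1{20}\text{-expanding on states and on unordered pairs}\big]\to1.\tag{3}$$

### 4.2 Random transitions are not testable

A test that accepts the true successor, but only an $e^{-s}$ fraction of all candidates, reveals order $s$ bits about a transition. A fingerprint in $\mathbb R^N$ can supply only order $\log N$ bits. The next lemma makes this comparison precise, even when fingerprints and tests are chosen after the transitions. Its proof, and that of Lemma 8, are in Appendix D.

**Lemma 7 (Information bound).** *Let $n$ be sufficiently large, $N=\lfloor n^{1/5}\rfloor$, and $J\le2\log n$. Fix a finite set $Y$ and maps $y:\mathcal X\to Y$ and $j:\mathcal X\to\{0,\dots,J\}$. With probability at least $1-e^{-n/2}$, a uniform permutation $\pi$ has the following property. For all integers $1\le s\le\log n$, all tests $(P_{ii'})_{0\le i,i'\le J}$ on $\mathbb R^N$, and all unit vectors $(\psi_u)_{u\in Y}$, the numbers*
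$$p(x,z):=P_{j(x)j(z)}[\psi_{y(x)},\psi_{y(z)}]$$
*satisfy*
$$s\sum_{x\le n/2}p(x,\pi x)\le\frac{2e^s}{n}\sum_{x\le n/2}\sum_{z\in\mathcal X}p(x,z)+|Y|\log n+2n.\tag{4}$$

The fingerprints of Proposition 4 cost order $s\log(1/\varepsilon)$ bits each, which exceeds what one transition reveals. We therefore keep fingerprints only for a sparse set of *anchors*, which most states can reach in a few steps.

**Lemma 8 (Anchors).** *Let $g\ge3$, and let $\sigma_1,\dots,\sigma_{g-1}$ be independent uniform permutations. With probability $1-o(1)$, uniformly in $g$, the following holds for every integer $5\le J\le2\log n$. There are products $w_1,\dots,w_J$ of $h=\lceil\log J/\log(g-1)\rceil$ generators each, and a set $Y\subseteq\mathcal X$ with $|Y|\le10n/J$, such that all but at most $n/20$ states $x$ have $w_ix\in Y$ for some $i$.*

We take $J$ of order $\log(1/\varepsilon)$ and test the near-isometries $w_{i'}\pi w_i^{-1}$, where $\pi$ is one further random action. In low dimension, these tests violate (4). Appendix E carries out the argument.

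**Theorem 9 (Typical reversible systems).** *There are constants $c,\varepsilon_0>0$ with the following property. Let the $k=2g\ge6$ actions of $T$ be $g$ independent uniform permutations and their inverses. With probability $1-o(1)$ as $n\to\infty$, uniformly in $g$, inequality (1) holds for all $0<\varepsilon\le\varepsilon_0$.*

### 4.3 Robust realization separations

Two actions can simulate six by reading a three-bit instruction. This changes only the constants.

**Theorem 10 (Every action budget).** *There are constants $c,\varepsilon_0>0$ such that, for all $n\ge3$ and $k\ge2$, some $n$-state, $k$-action system satisfies (1) for all $0<\varepsilon\le\varepsilon_0$. In particular, with $M=\min\{n,\varepsilon^{-2}\log n\}$,*
$$\frac{cM}{\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2}\ \le\ D^{(2)}_{1+\varepsilon}(n)\ \le\ CM.$$

When $k\ge\log(1/\varepsilon)$ we have $r\le2$, so (1) has the order of Alon's bound for unrestricted actions. When $\varepsilon$ is polynomially small, Propositions 2 and 6 already match.

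**Corollary 11 (Sharp regimes).** *Uniformly over $k\ge2$ and $n\ge3$:*

*(a) for each fixed $\beta>0$ and all $0<\varepsilon<\min\{n^{-\beta},1/2\}$, we have $D^{(k)}_{1+\varepsilon}(n)=\Theta_\beta(\min\{n,\varepsilon^{-2}\})$;*

*(b) $\sup\{\varepsilon\ge0:D^{(k)}_{1+\varepsilon}(n)=n-1\}=\Theta(1/n)$.*

The clipped left and right shifts of Anonymous (2026) have dimension one at every $L\ge1$. Each lower bound above is thus also a separation between systems with the same states and action alphabet.

## 5 DISCUSSION AND CONCLUSION

Near gain one, restricting a system to two actions reduces its worst-case dimension by at most a factor $(\log(1/\varepsilon))^{1+o(1)}$. The obstruction is typical of reversible systems, and it does not require short paths between all state pairs.

**Scope and limitations.** We do not determine the dimension up to constants for every $\varepsilon$. The factor $r^2$ comes from the paths to the anchors, and we do not know whether it is necessary. Removing the factor $\log(1/\varepsilon)$ as well would settle the problem of nearly equidistant points. The hard systems are probabilistic, and only the expansion bound comes with an efficient check. The constants are large, so we claim no improvement for the small mazes of Anonymous (2026).

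## A GEOMETRIC BENCHMARKS

*Proof of Proposition 2.* A regular simplex gives dimension $n-1$ at gain one. By Jain (2026, Theorem 1.1), every $n$-point Euclidean set embeds with distortion $1+\varepsilon$ in $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ dimensions. Applying this to the simplex gives the second bound.

For the third, choose a prime $p\ge4t^2/\varepsilon^2$ with $p=O(t^2/\varepsilon^2)$. There are $p^t\ge n$ polynomials $f$ over $\mathbb F_p$ of degree at most $t$ with $f(0)=0$. Assign to each the unit vector $p^{-1/2}(e^{2\pi if(u)/p})_{u\in\mathbb F_p}$ in $\mathbb C^p=\mathbb R^{2p}$. The bound of Weil (1948) states that
$$\Big|\sum_ue^{2\pi if(u)/p}\Big|\le(\deg f-1)\sqrt p\qquad\text{when }1\le\deg f<p.$$
Distinct vectors thus have inner product of modulus at most $\varepsilon/2$. Their squared distances lie in $[2-\varepsilon,2+\varepsilon]$, so their distance ratio is at most $1+\varepsilon$.

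Finally, place centered unit-edge simplices with $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$ vertices in orthogonal subspaces of $\mathbb R^{n-2}$. Every cross pair has squared distance $1-\frac1{2n_1}-\frac1{2n_2}\ge\frac14$. The distance ratio is therefore $1+O(1/n)$. □

## B FINGERPRINTS AND TESTS

*Proof of Lemma 3.* If $\mathcal V$ is empty, take $\Pi=I$. Otherwise, the symmetric tensors $\tilde v=v^{\otimes s}$ span a space of dimension $R\le\binom{b+s-1}s$.

Following Kiefer & Wolfowitz (1960), choose a probability measure $\nu$ on $\mathcal V$ maximizing the determinant of $\Sigma=\mathbb E_\nu\tilde v\tilde v^\top$ on that span. Differentiating $\log\det\Sigma$ toward the point mass at $v$ gives $\tilde v^\top\Sigma^{-1}\tilde v\le R$. Equivalently,
$$\tilde v\tilde v^\top\preceq R\,\Sigma\qquad\text{for all }v\in\mathcal V.\tag{B.1}$$
For an $s$-element set $S\subseteq\{1,\dots,q\}$, let $\Sigma_S$ act as $\Sigma$ on the tensor factors in $S$ and as the identity on the others. Put $H=R\sum_{|S|=s}\Sigma_S$. Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalue at most $e^{-s}$.

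For (a), the inequality $I-\Pi\preceq e^sH$ gives
$$1-\|\Pi w^{\otimes q}\|^2\le e^sR\binom qs\,\mathbb E_\nu\langle v,w\rangle^{2s}\le e^sR\binom qs\eta^{2s}.$$

For (b), split each factor as $\mathbb Rv\oplus v^\perp$. Let $Q$ project onto the sum of those summands of $E^{\otimes q}$ in which at least $s$ factors are $\mathbb Rv$. On a summand with exactly $i$ such factors, $\sum_S(\tilde v\tilde v^\top)_S$ acts as the scalar $\binom is$. Together with (B.1), this shows $Q\preceq H$. Hence
$$\|\Pi Q\|^2=\|\Pi Q\Pi\|\le\|\Pi H\Pi\|\le e^{-s}.$$
Let $Z$ be binomial with $q$ trials and success probability $\langle v,w\rangle^2\ge\alpha^2$. Then
$$\|(I-Q)w^{\otimes q}\|^2=\Pr[Z<s]\le e^s\,\mathbb Ee^{-Z}\le e^{s-q\alpha^2/2}\le e^{-s}.$$
The triangle inequality gives $\|\Pi w^{\otimes q}\|\le2e^{-s/2}$. □

*Proof of Proposition 4.* Fix
$$\alpha=(16\cdot17\cdot800)^{-1},\qquad A=1600\cdot272,\qquad B=4/\alpha^2,\qquad q=Bs.$$

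**Fingerprints.** Choose a maximal set of *centers* in $\mathcal X_0$ with pairwise distances greater than $4$. Their closed balls of radius $2$ are disjoint, so there are at most $e^s$ centers. Assign each $x\in\mathcal X_0$ to a nearest center $a(x)$, which is within distance $4$. Let $\mathcal X_a$ be the set assigned to $a$. Define
$$u_x=(\phi(x)-\phi(a(x)),\,1)\in\mathbb R^{m+1},\qquad\hat u_x=u_x/\|u_x\|,\qquad\psi_x=\mathbf e_{a(x)}\otimes\hat u_x^{\otimes q},$$
where the $\mathbf e_a$ are orthonormal. Note that $1\le\|u_x\|^2\le17$. Give all states outside $\mathcal X_0$ one additional orthogonal unit vector as their fingerprint.

Tensor powers are symmetric, and $m/q\le\delta^{-2}$. The fingerprints therefore lie in a space of dimension at most
$$1+e^s\binom{m+q}q\le1+e^s(2e\delta^{-2})^{Bs}\le\delta^{-C_1s}$$
for a suitable $C_1$. Embed this space in $\mathbb R^N$.

Fix a $\delta$-isometry $f$. The test $P_f$ will have one diagonal block for each ordered pair of centers $(a,a')$ and will vanish elsewhere. This gives (iii).

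If $d(fa,a')>9$, set the block to zero. This does not affect (i), since $x\in\mathcal X_a$ and $fx\in\mathcal X_{a'}$ imply $d(fa,a')\le4e^\delta+4\le9$.

**Separating functions.** Suppose $d(fa,a')\le9$, and put $S=\mathcal X_a\cup f^{-1}\mathcal X_{a'}$. Then $fS$ has diameter at most $5+9+4=18$, so $S$ has diameter at most $18e^\delta\le20$. Since $\delta\le1/10$,
$$|d(x,y)^2-d(fx,fy)^2|\le18^2(e^{2\delta}-1)\le800\delta\qquad(x,y\in S).\tag{B.2}$$
Call $(x,z)\in\mathcal X_a\times\mathcal X_{a'}$ *far* if $d(fx,z)\ge1/4$. For a far pair, put $y=f^{-1}z$ and define on $\mathbb R^m\times\mathbb R^m$
$$\ell(\xi,\zeta)=\|\xi-\phi(y)\|^2-\|\xi-\phi(x)\|^2-\|\zeta-\phi(fy)\|^2+\|\zeta-\phi(fx)\|^2.$$
At the far pair itself,
$$\ell(\phi(x),\phi(z))=d(x,y)^2+d(z,fx)^2\ge1/16.\tag{B.3}$$
Two applications of (B.2) give
$$|\ell(\phi(x'),\phi(fx'))|\le1600\delta\qquad(x'\in\mathcal X_a).\tag{B.4}$$

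The function $\ell$ is affine. Its gradients $\gamma,\gamma'$ in $\xi,\zeta$ have norms at most $40$ and $36$. Its value $\ell_0$ at $(\phi(a),\phi(a'))$ satisfies $|\ell_0|\le20^2+18^2$. Let $\mathbf e$ be the last basis vector of $\mathbb R^{m+1}$, and set
$$v=\gamma\otimes\mathbf e+\mathbf e\otimes\gamma'+\ell_0\,\mathbf e\otimes\mathbf e.$$
Then $\ell(\phi(x'),\phi(z'))=\langle v,u_{x'}\otimes u_{z'}\rangle$ for all $(x',z')\in\mathcal X_a\times\mathcal X_{a'}$. We have $\|v\|\le800$, and (B.3) gives $\|v\|\ge1/(16\cdot17)=1/272$.

**The test.** Let $\mathcal V$ consist of the vectors $v/\|v\|$ over all far pairs. They lie in a subspace of dimension $2m+1$ of $E=\mathbb R^{m+1}\otimes\mathbb R^{m+1}$. They have two properties:

- By (B.3), for each far pair $(x,z)$, some member of $\mathcal V$ has inner product at least $\alpha$ with $\hat u_x\otimes\hat u_z$.
- By (B.4), if $x\in\mathcal X_a$ and $fx\in\mathcal X_{a'}$, every member has inner product of modulus at most $A\delta$ with $\hat u_x\otimes\hat u_{fx}$.

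Take $\Pi$ from Lemma 3. Reordering factors identifies $(\hat u_x\otimes\hat u_z)^{\otimes q}$ with $\hat u_x^{\otimes q}\otimes\hat u_z^{\otimes q}$. Define the $(a,a')$ block as the compression of $\Pi$ to the product of the two symmetric tensor spaces. It lies between $0$ and $I$, and its value on $(\psi_x,\psi_z)$ is $\|\Pi(\hat u_x\otimes\hat u_z)^{\otimes q}\|^2$.

Part (b) of the lemma gives (ii). Part (a) gives
$$1-P_f[\psi_x,\psi_{fx}]\le e^s\binom{2m+s}s\binom{Bs}s(A\delta)^{2s}\le\Big[e^3A^2B\Big(\frac{2m\delta^2}s+\delta^2\Big)\Big]^s.$$
The bracket is at most $3e^3A^2Bc_1$. Choosing $c_1$ to make this at most $1/2$ proves (i). □

## C PAIR EXPANSION

*Proof of Lemma 5.* The nested sets $A_j=\{F<F_0-jb\}$ each contain at most half of $\Omega$. For $j\ge1$, every $\sigma$ in the family satisfies $A_j\cup\sigma A_j\subseteq A_{j-1}$. Hence $|A_{j-1}|\ge(1+\kappa)|A_j|$.

Similarly, the sets $B_j=\{F>F_0+jb\}$ satisfy $B_j\cup\sigma^{-1}B_j\subseteq B_{j-1}$. Since $|\sigma^{-1}B_j\setminus B_j|=|\sigma B_j\setminus B_j|$, they obey the same recursion. Each tail thus has density at most $\frac12(1+\kappa)^{-j}$. □

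*Proof of Proposition 6.* We use Proposition 5 of Anonymous (2026): if the squared distances of $n$ distinct points in $\mathbb R^m$ have mean $\mu$ and variance $v$ over unordered pairs, then
$$m\ge\frac{n-1}{1+nv/\mu^2}.$$

Inequality (2) is trivial for $\varepsilon>\kappa/16$, and the case $\varepsilon=0$ follows from the others by monotonicity. Assume $0<\varepsilon\le\kappa/16$, and take a representation of gain at most $1+\varepsilon$. Scale it so that the function $F=\log d^2$ on unordered pairs has median zero.

Apply Lemma 5 with $b=2\varepsilon$. As $1+\kappa\ge e^{\kappa/2}$, we get for all $t\ge0$
$$\Pr[|F|>t]\le2e^{-\theta t},\qquad\theta:=\frac\kappa{4\varepsilon}\ge4.$$
Therefore
$$v\le\mathbb E(e^{|F|}-1)^2\le\int_0^\infty2te^{2t}\cdot2e^{-\theta t}\,dt=\frac4{(\theta-2)^2}\le\frac{256\varepsilon^2}{\kappa^2}.$$
At least half of the squared distances are at least one, so $\mu\ge1/2$. Thus $v/\mu^2\le(32\varepsilon/\kappa)^2$. □

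## D RANDOM PERMUTATIONS

We use the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).\tag{D.1}$$

*Proof of Lemma 7.* First fix $s$ and the tests. Consider the space
$$\mathcal H=(\mathbb R^N)^{\otimes Y}\otimes(\mathbb R^N)^{\otimes Y},\qquad\log\dim\mathcal H\le|Y|\log n.$$
Let $M_{x,z}$ act as $P_{j(x)j(z)}$ on factor $y(x)$ of the first group and factor $y(z)$ of the second, and as the identity elsewhere. Put
$$W_x=\frac{2e^s}n\sum_zM_{x,z},\qquad S_i=\sum_{x\le i}(sM_{x,\pi x}-W_x).$$

Let $x\le n/2$, and condition on $\pi(1),\dots,\pi(x-1)$. Then $\pi(x)$ is uniform on at least $n/2$ states. For $0\preceq M\preceq I$ we have $e^{sM}\preceq I+e^sM$, so the conditional expectation of $e^{sM_{x,\pi x}}$ is at most $I+W_x$. Since $\log U\preceq U-I$ for positive definite $U$, its logarithm is at most $W_x$.

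By (D.1) and monotonicity of the trace exponential, the conditional expectation of $\operatorname{tr}e^{S_x}$ is at most $\operatorname{tr}e^{S_{x-1}}$. Hence $\mathbb E\operatorname{tr}e^{S_{\lfloor n/2\rfloor}}\le\dim\mathcal H$. By Markov's inequality, except with probability $e^{-n}$,
$$S_{\lfloor n/2\rfloor}\preceq(|Y|\log n+n)I.$$
Evaluate this inequality on $\Psi\otimes\Psi$, where $\Psi=\bigotimes_{u\in Y}\psi_u$. This gives (4), with $n$ in place of $2n$, for all choices of fingerprints at once.

It remains to vary the tests. They lie in the operator-norm unit ball of a space of dimension at most $N^4$. They therefore have an $n^{-2}$-net consisting of at most $(1+2n^2)^{N^4}$ tests. The number of choices of $s$ and of $(J+1)^2$ net elements is $\exp(O(n^{4/5}\log^3n))$, which is at most $e^{n/2}$ for large $n$. Take a union bound over these choices.

Rounding arbitrary tests to the net changes each $p(x,z)$ by at most $n^{-2}$. Since $e^s\le n$, each side of (4) changes by at most one. The spare term $n$ absorbs this error. □

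*Proof of Lemma 8.* For each $J$, fix $J$ distinct sequences of $h$ generators. This is possible because $(g-1)^h\ge J$. Let $w_1,\dots,w_J$ be their products.

Follow two of these sequences from a state $x$, exposing values of the permutations only when needed. There are at most $2h$ exposures. Each hits a previously visited state with probability at most $2h/(n-2h)$. If none does, distinct prefixes lead to distinct states, so the endpoints differ.

Thus $w_1x,\dots,w_Jx$ fail to be distinct with probability $O(J^2h^2/n)=O(\log^4n/n)$. By Markov's inequality and a union bound over $J$, with probability $1-o(1)$ there are at most $n/100$ such states for every $J$.

Fix permutations with this property, and fix $J$. Include each state in $Y$ independently with probability $5/J$. The expected number of states with no image $w_ix$ in $Y$ is at most $(0.01+e^{-5})n<0.017n$. That number exceeds $n/20$ with probability below $0.34$. Also, $|Y|>10n/J$ has probability at most $1/2$. Some $Y$ avoids both events. □

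## E DIMENSION BOUNDS UNDER AN ACTION BUDGET

*Proof of Theorem 9.* Call the random permutations $\sigma_1,\dots,\sigma_{g-1},\pi$. With probability $1-o(1)$, the $\sigma_i$ satisfy the event in (3) and the conclusion of Lemma 8. Condition on them.

For each $J$, fix the products and the set $Y$ of Lemma 8. Call $x$ *anchored* if some $w_ix$ lies in $Y$. In that case, choose such an index $j(x)$ and put $y(x)=w_{j(x)}x$. Otherwise put $j(x)=0$ and choose $y(x)\in Y$ arbitrarily. These choices are independent of $\pi$, so with probability $1-o(1)$ the conclusion of Lemma 7 holds for every $J$. The rest of the argument is deterministic.

**Parameters.** Let $\phi:\mathcal X\to\mathbb R^m$ have gain at most $1+\varepsilon$, with $0<\varepsilon\le\varepsilon_0$. Proposition 6 gives
$$m\ge c\min\{n,\varepsilon^{-2}\}.\tag{E.1}$$
Put $\lambda=\log(1/\varepsilon)$ and $s=\lfloor\log n/(6C_1\lambda)\rfloor$. If $s<200$, then $\log n/\lambda=O(1)$, and (E.1) already implies (1). Assume $s\ge200$, and set
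$$J=\lceil2000C_1\lambda\rceil,\qquad h=\Big\lceil\frac{\log J}{\log(g-1)}\Big\rceil,\qquad\delta=(2h+1)\varepsilon.$$
Since $1200C_1\lambda\le\log n$, we have $5\le J\le2\log n$. Since $(g-1)^3\ge2g=k$, we have $h=O(r)$. Thus $\delta=O(r\varepsilon)=O(\varepsilon\log\lambda)$, and $\delta\le c_1$ if $\varepsilon_0$ is small enough.

We claim that
$$m>c_1s/\delta^2.\tag{E.2}$$
The right side is at least a constant times $\log n/(r^2\varepsilon^2\lambda)$, so (E.1) and (E.2) together prove (1). Suppose that (E.2) fails.

**Choice of scale.** The action set is closed under inverses. Every product of at most $2h+1$ actions is therefore a $\delta$-isometry.

Let $\rho(x)$ be the least radius whose closed ball about $x$ contains at least $ne^{-s}$ states. It is positive because $ne^{-s}>1$. Fewer than $ne^{-s}$ states lie at distance strictly less than $\rho(x)$ from $x$.

An $L$-Lipschitz permutation $f$ maps a ball injectively into a ball of $L$ times the radius, so $\rho(fx)\le L\rho(x)$. Hence an action changes $\log\rho$ by at most $\varepsilon$, and a $\delta$-isometry changes it by at most $\delta$.

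Rescale $\phi$ so that $\rho$ has median one. Apply Lemma 5 to $\log\rho$, using expansion on states. For small enough $\varepsilon_0$,
$$\rho(x)\in[2/3,3/2]\quad\text{for all but at most }n/20\text{ states}.\tag{E.3}$$

Apply Proposition 4 with $\mathcal X_0=\{x:1/2\le\rho(x)\le2\}$ and $N=\lfloor n^{1/5}\rfloor$. This is allowed because $\delta^{-C_1s}\le\varepsilon^{-C_1s}\le n^{1/6}\le N$. For $i,i'\ge1$, let $P_{ii'}$ be the test of the $\delta$-isometry $w_{i'}\pi w_i^{-1}$. Set $P_{ii'}=0$ if either index is zero. Define $p(x,z)$ as in Lemma 7.

For anchored $x$ and $z$, the permutation tested in $p(x,z)$ sends $y(x)$ to $w_{j(z)}\pi x$, while $y(z)=w_{j(z)}z$.

**True successors are accepted.** Suppose $x$ and $\pi x$ are anchored and $\rho(x)\in[2/3,3/2]$. Both $y(x)$ and $y(\pi x)$ are images of $x$ under $\delta$-isometries, so both lie in $\mathcal X_0$. The tested permutation sends the first to the second, and (i) gives $p(x,\pi x)\ge1/2$. By Lemma 8 and (E.3), at least $\lfloor n/2\rfloor-3n/20\ge n/4$ states $x\le n/2$ qualify. Thus
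$$\sum_{x\le n/2}p(x,\pi x)\ge n/8.\tag{E.4}$$

**Most candidates are rejected.** Suppose $p(x,z)>4e^{-s}$. Then $x$ and $z$ are anchored. By (iii), $y(x)\in\mathcal X_0$, and by (ii), $d(w_{j(z)}\pi x,w_{j(z)}z)<1/4$. Since $\pi x=\pi w_{j(x)}^{-1}y(x)$,
$$d(\pi x,z)<e^\delta/4\le e^{-\delta}/2\le e^{-\delta}\rho(y(x))\le\rho(\pi x).$$
For each $x$, fewer than $ne^{-s}$ states $z$ satisfy this inequality. Consequently,
$$\sum_zp(x,z)\le5ne^{-s}\qquad\text{for every }x.\tag{E.5}$$

**Contradiction.** Substitute (E.4), (E.5), and $|Y|\le10n/J$ into (4), and divide by $n$:
$$\frac s8\le7+\frac{10\log n}J.$$
Since $\log n\le12C_1\lambda s$, the last term is at most $s/16$. Hence $s\le112$, contradicting $s\ge200$. This proves (E.2). □

*Proof of Theorem 10.* By decreasing $c$, we may assume that $n$ exceeds any given constant. For $k\ge6$, use Theorem 9 with $g=\lfloor k/2\rfloor$, adding an identity action if $k$ is odd.

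For $2\le k\le5$, take a six-action system $T'$ from Theorem 9 on $\lfloor n/7\rfloor$ states. Label its actions by the eight binary strings of length three, with repetitions. Define $T$ on pairs $(x,u)$, where $x$ is a state of $T'$ and $u$ is one of the seven binary strings of length at most two. For $b\in\{0,1\}$, set
$$T_b(x,u)=\begin{cases}(x,ub),&|u|<2,\\(T'_{ub}x,\varnothing),&|u|=2.\end{cases}$$
Add fixed states and identity actions to reach $n$ states and $k$ actions.

Restricting a representation of gain $L$ to the states $(x,\varnothing)$ realizes $T'$ with gain at most $L^3$. For $\varepsilon\le1/4$, this gives
$$d_{\rm PR}(T;1+\varepsilon)\ge d_{\rm PR}(T';1+4\varepsilon).$$
Inequality (1) follows after adjusting $c$ and $\varepsilon_0$. The two-sided estimate is the case $k=2$ combined with Proposition 2. □

*Proof of Corollary 11.* For large $n$, (3) provides two permutations that are $1/20$-expanding on pairs. For the finitely many remaining $n$, the cycle $(1\,2\,\dots\,n)$ and the transposition $(1\,2)$ act transitively on pairs, and so are $\binom n2^{-1}$-expanding. Proposition 6 therefore gives an absolute constant $C$ such that
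$$D^{(k)}_{1+\varepsilon}(n)\ge\frac{n-1}{1+Cn\varepsilon^2}\qquad(n\ge3,\ k\ge2,\ \varepsilon\ge0).$$
The right side is $\Omega(\min\{n,\varepsilon^{-2}\})$. When $\varepsilon\le n^{-\beta}$, Proposition 2 matches it because $t\le\lceil1/\beta\rceil$. This proves (a).

The right side exceeds $n-2$ when $\varepsilon\le1/(\sqrt C\,n)$. Integrality and the last two bounds of Proposition 2 prove (b). □
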